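# Polynomial-Time Learning of Decision Trees from Hamming-Neighbor Pairs at Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A paired sample consists of a uniform point of the $B$-dimensional Boolean cube, one random Hamming neighbor, and their two labels. Such samples estimate influences and identify the variables of a junta. We show that they also suffice to learn every decision tree in polynomial time, at any fixed accuracy.

Our algorithm, CORTADO, learns a tree with $s$ leaves to error $\varepsilon$ from $B\log B\cdot\operatorname{poly}(s/\varepsilon)$ pairs, in time $\operatorname{poly}(B)\,(s/\varepsilon)^{O(\log\log(1/\varepsilon))}$. It assumes no separation between influences. The best previous exponent in this model was $O(\log\log s+\log(1/\varepsilon))$. The same running time holds for monotone trees from independent examples alone. A tree of depth $D$ is recovered exactly, as an XOR of ANDs, in time $\operatorname{poly}(B)\,D^{O(D)}$.

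The method uses predicted influences to build Markov chains on the cube, and it finds missing Fourier coefficients in their transition densities.

## 1 Introduction

Influence-guided training looks at labeled inputs that differ in one bit and uses them to decide which variables matter. Ghoukasian and Kratsios (2026) combine this idea with residual fitting to learn explicit Boolean circuits, which they compile into ReLU networks. They analyze influence estimation in a paired-sampling model.

Their main accuracy theorem requires separated influences. It also requires every residual, including the target itself, to depend only on the coordinates selected in one stage. The target must therefore be a small junta.

Our **objective** is to determine whether the same data support efficient learning of rules that involve many variables. Decision trees are the basic test case. They are a standard interpretable model, and the variables they use change from one input to another. They are learnable in polynomial time with membership queries, but no polynomial-time algorithm was known from pairs, even for constant error.

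### 1.1 Main Contributions

**Polynomial-time learning.** Theorem 2 gives such an algorithm. The table omits factors polynomial in $B$.

| Algorithm run on paired samples | Size $s$, error $\varepsilon$ | Fixed $\varepsilon$ |
|---|---|---|
| Blanc, Lange and Tan (2020) | $s^{O(\log(s/\varepsilon)\log(1/\varepsilon))}$ | $s^{O(\log s)}$ |
| Blanc, Lange, Qiao and Tan (2021) | $(s/\varepsilon)^{O(\log\log s+\log(1/\varepsilon))}$ | $s^{O(\log\log s)}$ |
| Theorem 2 | $(s/\varepsilon)^{O(\log\log(1/\varepsilon))}$ | $s^{O(1)}$ |

**Monotone targets.** Corollary 4 obtains the same time from independent examples. The algorithm of O'Donnell and Servedio (2007) takes time $\operatorname{poly}(B)\,s^{O(1/\varepsilon^2)}$.

**Exact circuits.** Corollary 5 recovers a depth-$D$ tree as an XOR of ANDs, and hence as a certified ReLU-MLP. It takes time $D^{O(D)}$, compared with $2^{O(D^2)}$ from the second row of the table.

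### 1.2 Motivation for the Construction

In a tree of depth $d$, an influence ranking leaves $\operatorname{poly}(d)$ candidates for each of $d$ successive variables. Trying all of them costs $d^{O(d)}$. To reach $2^{O(d)}$, we avoid choosing a tree.

We instead maintain Fourier approximations to the target and to each of its sensitivity functions. These define Markov chains that protect coordinates predicted to be influential and resample others. We show that a residual which decays slowly under these chains has a Fourier coefficient that can be found efficiently.

The chains are built in levels that resample more and more coordinates. At each level, either the current residual still decays slowly, or the sensitivity of some resampled coordinates was mispredicted. In the second case those prediction errors decay slowly, and we follow them instead. The main point is that changing residuals costs only a summable relative loss in the decay rate.

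### 1.3 Related Work

#### 1.3.1 Connections to Learning from Random Edges

Paired samples are the *random edge samples* of Blanc, Lange and Tan (2020). The closest earlier result is that of Blanc, Lange, Qiao and Tan (2021). It is stated for membership queries, but its realizable version uses only means and influences of shallow restrictions, which pairs can estimate. Both algorithms return a decision tree, whereas ours does not.

#### 1.3.2 Connections to Other Access Models

Under the uniform distribution, polynomial-size trees are learnable in polynomial time from membership queries (Kushilevitz and Mansour, 1993), from random walks (Bshouty et al., 2005), and from queries within distance $O(\log B)$ of random examples (Awasthi, Feldman and Kanade, 2013). Each model can simulate paired samples. At fixed accuracy, Theorem 2 reduces the query distance to one, with a single nonadaptive query per example.

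For arbitrary distributions, queries at constant distance do not help (Bary-Weisberg, Daniely and Shalev-Shwartz, 2016). From independent examples, the classical running time is $B^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989).

#### 1.3.3 Other Related Work

We use the Goldreich–Levin algorithm as a black box. Lemma 10 is a vector form of the two-function inequality of O'Donnell, Saks, Schramm and Servedio (2005), with their proof. The influence potential in Lemma 12 follows Blanc, Lange and Tan (2020). Lemma 9 uses the idea of finding frequently queried positions by repeated simulation, as in Impagliazzo and Rudich (1989).

### Paper Organization

Section 2 fixes the model and notation. Section 3 describes the algorithm, Section 4 states its guarantees, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Problem Setting and Preliminaries

### 2.1 Learning Boolean Functions from Paired Samples

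We encode bits as signs. The target $f^\star:\{\pm1\}^B\to\{0,1\}$ is a decision tree with at most $s\ge2$ leaves. Write $x^{\oplus j}$ for $x$ with coordinate $j$ flipped, and set $x^{\oplus0}=x$. A *paired sample* is
$$(X,\ I,\ f^\star(X),\ f^\star(X^{\oplus I})),$$
where $X\in\{\pm1\}^B$ and $I\in[B]$ are independent and uniform.

Norms and inner products refer to the uniform measure. For a family $g_V=(g_j)_{j\in V}$, squared norms and inner products are summed over $j$. We write $R\sim\mu_q$ for a subset of $[B]$ containing each coordinate independently with probability $q$. Unmarked logarithms are natural.

### 2.2 Boolean Representations and Structural Preliminaries

Let $\chi_S=\prod_{j\in S}x_j$ and $\widehat g(S)=\langle g,\chi_S\rangle$. We identify $g$ with its multilinear extension and write $\partial_Jg$ for its partial derivative in the coordinates $J$.

For a parameter $d$ chosen below, let $f$ be $f^\star$ truncated at depth $d$. Then $\Pr[f\ne f^\star]\le s2^{-d}$. Let $\operatorname{path}(x)$ be the set of coordinates that $f$ queries on $x$. Define the *sensitivity functions*
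$$\phi_0=f,\qquad \phi_j(x)=\mathbf 1\{f(x)\ne f(x^{\oplus j})\}\quad(j\in[B]).$$

Each $\phi_j$ has degree at most $2d$. For $j\ge1$, it does not depend on $x_j$ and vanishes unless $j\in\operatorname{path}(x)$. Moreover,
$$\sum_{j\ge1}\|\phi_j\|^2\le d,\qquad \sum_{j\ge0}\sum_S|\widehat\phi_j(S)|\le4s^3.\tag{1}$$
For the second bound, each leaf indicator has Fourier $\ell_1$-norm one, $\phi_j(x)=(f(x)-f(x^{\oplus j}))^2$, and $f$ has fewer than $s$ relevant variables.

Every square of the cube has an even number of sensitive edges. Thus, for $j\ge0$ and $a\in[B]$,
$$|\phi_j(x)-\phi_j(x^{\oplus a})|\le\phi_a(x)+\phi_a(x^{\oplus j}).\tag{2}$$

### 2.3 Finding Fourier Coefficients of Known Functions

Given an evaluator for $g:\{\pm1\}^B\to[-1,1]$ and $\beta>0$, the Goldreich–Levin algorithm uses $\operatorname{poly}(B,1/\beta)$ time and evaluations. With probability at least $1/2$, its output includes every $S$ with $|\widehat g(S)|\ge\beta$ (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). We apply it only to functions that the learner constructs itself.

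**Lemma 1 (Randomized functions).** *Let $\xi$ be samplable and let $\Lambda\ge2$. Suppose $\mathbb E F(x,\xi)^2\le\Lambda$ and $\mathbb E_\xi|\langle F(\cdot,\xi),\chi_S\rangle|\ge1/\Lambda$. With $\operatorname{poly}(B,\Lambda)$ time and evaluations of $F$, one can produce a list containing $S$ with probability at least $1/(16\Lambda^3)$.*

*Proof.* See Appendix A. ∎

## 3 Residual Training from Paired Samples

### 3.1 Parameters and Residuals

Let $0<\varepsilon\le1/16$. Fix a large absolute constant $c_0$, and then a large absolute constant $c_1$. Set
$$\ell_1=100\lceil c_0\log(1/\varepsilon)\rceil,\quad d=1000\ell_1+100\lceil\log_2s\rceil,\quad\theta=2^{-d/2},\quad\Lambda=\ell_1^{c_1d}.$$
Put $k_0=1$, and for $i\ge1$ define
$$k_i=100\cdot2^i,\quad\ell_{i+1}=(2k_i+8)\ell_i,\quad\gamma_i=e^{-\ell_i},\quad C_i=\ell_{i+1}^3,\quad q_i=\min\{1,C_i/d\}.$$

Let $L$ be the first index with $q_L=1$. Then $\ell_L\le d/1000$, since either $L=1$ or $\ell_L^3<d$. Also $k_i\le\ell_i$, $i\le\log\ell_i$ and $C_{i+1}\le\ell_i^{27}$. Hence, for large $c_0$, every fixed polynomial in $C_{i+1}$ that appears below is at most $1/\gamma_i$, and so is $(1+4C_{i+1})^{i+1}$.

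The data are used only to obtain estimates $c_j(S)$ satisfying
$$|c_j(S)-\widehat\phi_j(S)|\le\theta/4\qquad(0\le j\le B,\ |S|\le2d).\tag{3}$$
Given a list $\mathcal L$ of sets of size at most $2d$, define the predictors and residuals
$$p_j=\sum_{S\in\mathcal L:\ |c_j(S)|\ge3\theta/4}c_j(S)\chi_S,\qquad r_j=\phi_j-p_j.\tag{4}$$
Under (3), for all $j$ and $S$,
$$|\widehat p_j(S)|\le2|\widehat\phi_j(S)|,\qquad|\widehat r_j(S)|\le|\widehat\phi_j(S)|.\tag{5}$$
Call $S$ *new* if $|\widehat r_j(S)|\ge\theta$ for some $j$. No member of $\mathcal L$ is new.

### 3.2 Influence-Guided Resampling

**Rounds.** A *policy* receives a *hidden set* $R\subseteq[B]$ and the coordinates of $x$ outside $R$. It may toss coins and adaptively read coordinates in $R$. The unread coordinates of $R$ are *free*. The *current subcube* $Q$ consists of the points that agree with $x$ on all other coordinates. A *round* runs a policy and then moves to a uniform point of $Q$.

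We identify a Markov chain $K$ with the operator $Kg(x)=\mathbb E[g(\text{point reached from }x)]$. When $R$ and the policy's coins are fixed, the final subcubes partition the cube. The round is then the orthogonal projection $\Pi g(x)=\mathbb E_Qg$.

Two kinds of round read nothing. The round $E_V$ hides a fixed set $V$, with $E_{\{0\}}$ understood as the identity. The round $N$ hides a fresh $R\sim\mu_{1/(32d)}$.

**Probes.** Policies consult the predictors only through the following operation. Let $z\in\{-1,0,1\}^B$ and $U\subseteq[B]$. The *items* of a *level-$i$ probe at $(z,U)$* are the triples
$$(j,J,n),\qquad j\in U\cup\{0\},\quad J\subseteq U,\quad|J|\le i-1,\quad n\in\{1,2,\dots\}.$$
Such an item has *magnitude* $|\partial_Jp_j(z)|/n$.

Put $\tau_i=\gamma_i^3$ and $M_i=\lceil\gamma_i^{-12}\rceil$. The probe draws a fresh uniform $\tau\in[\tau_i,2\tau_i]$ and returns the set of items of magnitude at least $\tau$. If there are more than $M_i$ of them, it returns only "overflow". It *reports* coordinate $a$ if some returned item has $a=j$ or $a\in J$.

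**The level-$1$ policy.** This policy has a parameter $t_1$ and repeats the following $t_1$ times. Let $z$ be $x$ with its free coordinates set to zero, and make a level-$1$ probe at $(z,R)$. Among the returned items $(j,\varnothing,n)$ with $j$ free, take one with largest $n$, breaking ties by index, and read $x_j$. If there is no such item, read nothing.

**The level-$(i+1)$ policy.** This policy uses a chain $K_i$ and a set $Y_i\subseteq[B]$, both constructed in Algorithm 1. Write $A_i=K_i^{k_i}$. A *trial* from a point $x'$ has three steps.

1. Simulate $A_i$ from $x'$, reaching a point $z^*$.
2. For every probe $(z,U)$ made in that simulation, at any depth of recursion, make a level-$(i+1)$ probe at $(z,U\cup R)$.
3. Make a level-$(i+1)$ probe at $(z^*,Y_i\cup R)$.

The reports and overflows *of the trial* are those in steps 2 and 3.

The policy draws $t$ uniformly from $\{0,\dots,\lceil\gamma_{i+1}^{-18}\rceil-1\}$ and repeats the following $t$ times. It runs a trial from a fresh uniform point of the current subcube, and reads every free coordinate that the trial reports.

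### 3.3 The Planted Density

Set
$$T_0=\left\lceil\frac{2000\,d\log C_1}{\ell_1}\right\rceil,\qquad T_i=\left\lceil\frac d{2^i\ell_i}\right\rceil\ \ (1\le i<L),\qquad T_L=1.$$
The *long run* from $x$ has phases $L,L-1,\dots,0$, in that order. Phase $i$ consists of $T_i$ steps of $K_i$. Its *main rounds* are those that move the point, as opposed to those simulated inside trials. Let $\xi$ denote all its coins, which fix every hidden set in advance.

Since $q_L=1$, each coordinate $j$ is hidden in some main round. Consider the last such round. Given $y\in\{\pm1\}^B$, use $y_j$ as the new value of coordinate $j$ if that round leaves it free. Otherwise call $j$ *blocked*. With $W$ the set of blocked coordinates, define
$$F(x,y,\xi)=2^{|W|}\,\mathbf 1\{\text{the run ends at }y\}.\tag{6}$$
Lemma 14 shows that $F$ is an unbiased estimate of the transition density and has a small second moment.

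### 3.4 Multi-Stage Training

**How CORTADO works.** Each stage builds random chains from the current predictors and extracts candidate parities from them. The data then determine the coefficients of those parities. The set $V_i$ is the algorithm's guess at which residuals decay slowly at level $i$.

> **Algorithm 1: CORTADO – Search**
>
> **Input:** $p_0,\dots,p_B$.
>
> 1. Draw uniform integers $b\in[\ell_1/20,\ell_1/10]$ and $t_1\in[0,C_1^3]$. Set $K_0=A_0=N^b$, $V_0=\{0\}$ and $Y_0=\varnothing$.
> 2. For $i=1,\dots,L$, choose one option by a fair coin.
>    - *Keep.* Set $V_i=V_{i-1}$ and $Y_i=Y_{i-1}$. Each level-$i$ round hides a fresh $R\sim\mu_{q_i}$.
>    - *Switch.* Draw $V_i\sim\mu_{\gamma_i/d}$ once and set $Y_i=Y_{i-1}\cup V_i$. Each level-$i$ round hides $V_i\cup R^-$, with a fresh $R^-\sim\mu_{q_i^-}$. Here $(1-q_i^-)(1-\gamma_i/d)=1-q_i$.
>
>    Let $\overline\Pi_i$ be this round with the level-$i$ policy, and define
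>    $$K_i=E_{V_i}\,A_{i-1}\,\overline\Pi_i\,A_{i-1}\,E_{V_i}.\tag{7}$$
> 3. For all $1\le i<L$ and all $j$, apply Lemma 1 to $p_j(\text{endpoint of }A_i\text{ from }x\text{ with coins }\xi)$.
> 4. Apply Lemma 1 to (6), with randomness $(y,\xi)$ and uniform $y$.
> 5. Return all sets found that have size at most $2d$.

Each $\overline\Pi_i$ is an average of orthogonal projections. Hence every $K_i$ is a self-adjoint, positive semidefinite contraction that preserves the uniform measure. Note also that $q_i/2\le q_i^-\le q_i$.

> **Algorithm 2: CORTADO – Training**
>
> 1. Draw the paired samples and set $\mathcal L=\varnothing$.
> 2. Repeat $\lceil\Lambda^4\log(2/\delta)\rceil$ times: form the predictors (4), run Algorithm 1, and add its output to $\mathcal L$.
> 3. Return the final $p_0$ and the classifier $H=\mathbf 1\{p_0\ge1/2\}$.

## 4 Main Results

### 4.1 Statistical and Computational Guarantees

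**Theorem 2 (Learning decision trees from pairs).** *Let $f^\star$ be any decision tree with at most $s$ leaves, and let $0<\varepsilon\le1/16$ and $0<\delta<1$. Algorithm 2 uses $B\cdot\operatorname{poly}(s/\varepsilon)\log(2B/\delta)$ paired samples and runs in time*
$$\operatorname{poly}\bigl(B,\log(1/\delta)\bigr)\cdot(s/\varepsilon)^{O(\log\log(1/\varepsilon))}.$$
*With probability at least $1-\delta$, the polynomial $p_0$ has $\operatorname{poly}(s/\varepsilon)$ monomials and degree $O(\log(s/\varepsilon))$, and*
$$\|f^\star-p_0\|^2\le\varepsilon/4,\qquad\Pr[H\ne f^\star]\le\varepsilon.$$

*Proof.* See Appendix A. ∎

The theorem rests on the fact that an inaccurate collection of predictors can always be used to improve itself.

**Proposition 3 (Stage-wise progress).** *Assume (3). Algorithm 1 runs in time $\operatorname{poly}(B,\Lambda)$. If $\|r_0\|^2>\varepsilon/8$, its output contains a new set with probability at least $e^{-d}\Lambda^{-3}$.*

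*Proof.* See Appendices B and C. ∎

For monotone targets, the estimates (3) do not require pairs.

**Corollary 4 (Monotone trees).** *If $f^\star$ is monotone, the conclusion of Theorem 2 holds with $\operatorname{poly}(s/\varepsilon)\log(2B/\delta)$ independent uniform labeled examples in place of paired samples.*

*Proof.* See Appendix A. ∎

### 4.2 Exact Circuit Recovery and Neural Realization

The classifier $H$ is a weighted vote of XOR gates. At high enough accuracy, the vote can be removed.

**Corollary 5 (Exact recovery).** *Let $f^\star$ be a decision tree of depth at most $D$, where $D\ge2$. From $B\,2^{O(D)}\log(2B/\delta)$ paired samples, in time $\operatorname{poly}(B,\log(1/\delta))\,D^{O(D)}$, one can construct with probability at least $1-\delta$:*

1. *an XOR of at most $3^D$ ANDs, each of width at most $D$, that equals $f^\star$ everywhere;*
2. *a ReLU-MLP with five non-input layers and width $O(B+3^D)$ that realizes this circuit gate by gate.*

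*Proof.* See Appendix A. ∎

The network's logical certificate thus describes the target on its entire truth table, although the target may have $2^D-1$ relevant variables.

## 5 Conclusion and Future Work

One random neighbor per example makes decision trees learnable in polynomial time at every fixed accuracy, with no assumption on their influences. This is a complexity result. The constants in the exponent are very large, and we make no practical claim for the algorithm.

Two questions remain open. The first is whether the factor $\log\log(1/\varepsilon)$ can be removed from the exponent, which would give exact recovery in time $\operatorname{poly}(B)\,2^{O(D)}$. The second is whether the polynomial-time learner can return a shallow AND/OR/XOR circuit in place of a weighted vote.

## Appendix A. Proofs of the Learning Guarantees

**Proof of Lemma 1.** Clip $F$ to $[-2\Lambda^2,2\Lambda^2]$. This changes it by at most $\mathbb EF^2/(2\Lambda^2)\le1/(2\Lambda)$ in expected absolute value. The clipped function's coefficient at $S$ therefore has expected magnitude at least $1/(2\Lambda)$, and its magnitude never exceeds $2\Lambda^2$. So the magnitude is at least $1/(4\Lambda)$ with probability at least $1/(8\Lambda^3)$ over $\xi$. Draw $\xi$, rescale, and run Goldreich–Levin. ∎

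**Proof of Theorem 2.** Let $c_0(S)$ be the empirical mean of $f^\star(X)\chi_S(X)$. For $j\ge1$, let $c_j(S)$ be the empirical mean of $\mathbf 1\{f^\star(X)\ne f^\star(X^{\oplus j})\}\chi_S(X)$ over the pairs with $I=j$.

Take $O(B2^dd\log(2B/\delta))$ pairs. Apply a Chernoff bound to the number of pairs in each direction, followed by Hoeffding's inequality and a union bound over all $j$ and $|S|\le2d$. With probability at least $1-\delta/2$, every estimate is within $\theta/8$ of its mean. Truncating $f^\star$ changes each mean by at most $2s2^{-d}\le\theta/8$. Thus (3) holds. Only the estimates for $S\in\mathcal L$ are ever computed.

By (1) and (5), at most $(d+1)/\theta^2=(d+1)2^d$ sets can ever be new. A set stops being new when it enters $\mathcal L$, and $\|r_0\|$ never increases. By Proposition 3 and a Chernoff bound, the prescribed number of stages reaches $\|r_0\|^2\le\varepsilon/8$ except with probability $\delta/2$. Then
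$$\|f^\star-p_0\|\le\sqrt{\varepsilon/8}+\sqrt{s2^{-d}}\le\sqrt\varepsilon/2.$$
Wherever $H$ errs, $|f^\star-p_0|\ge1/2$. Hence $H$ has error at most $\varepsilon$.

Every monomial of $p_0$ has $|\widehat f(S)|\ge\theta/2$. So there are at most $4\cdot2^d$ monomials, each of degree at most $d$. Finally, $d=O(\log(s/\varepsilon))$ and $\log\ell_1=O(\log\log(1/\varepsilon))$, which gives the running time. ∎

**Proof of Corollary 4.** For monotone $f^\star$, the sensitivity function in direction $j$ is $2\partial_jf^\star$. Its coefficient at $S$ is $2\widehat{f^\star}(S\cup\{j\})$ if $j\notin S$, and zero otherwise. Independent examples estimate these quantities to the accuracy required for (3). ∎

**Proof of Corollary 5.** Apply Theorem 2 with $s=2^D$ and $\varepsilon=4^{-D-1}$. Each coefficient of $p_0$ is within $2^{-D-2}$ of the corresponding coefficient of $f^\star$, which lies in $2^{-D}\mathbb Z$. Rounding therefore recovers $f^\star$.

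Substitute $x_j=1-2b_j$ with $b_j\in\{0,1\}$, expand, and reduce the resulting integer coefficients modulo two. This gives the unique multilinear representation over $\mathbb F_2$. The same representation arises by expanding the accepting leaves. A leaf with $u$ negated literals contributes at most $2^u$ monomials, and induction on depth gives $\sum_{\text{leaves}}2^u\le3^D$.

The compilation of Ghoukasian and Kratsios (2026, Algorithm 2) realizes an XOR of $M$ sums of products, with $P$ product terms in total, by a ReLU-MLP of layer widths $(2B,2P,2M,M,1)$. Apply it with $M\le3^D$ and $P\le M+1$, where the extra term allows for a constant monomial. ∎

## Appendix B. Properties of the Resampling Chains

From now on we assume (3). To control how the sets $Y_i$ meet the target, define
$$\Psi(Y)=\mathbb E_x2^{|\operatorname{path}(x)\cap Y|}+\sum_{j\ge0}\Bigl(\frac1d+\mathbf 1\{j\in Y\cup\{0\}\}\Bigr)\sum_S\widehat\phi_j(S)^2\,2^{|S\cap Y|}.$$
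By (1), $\Psi(\varnothing)\le4$.

When discussing level $i+1$, we abbreviate $\omega=\gamma_{i+1}$ and $C=C_{i+1}$. Note that $\omega\le\gamma_i^{408}$.

**Lemma 6 (Cost).** *One step of $K_i$ involves at most $\gamma_i^{-33}$ rounds, probes and reads, counted at all depths of recursion. A trial of the level-$(i+1)$ policy involves at most $1/\omega$ such operations and reports at most $\omega^{-14}$ coordinates.*

*Proof.* At level $1$ the count is $O(C_1^3)$. Inductively, a trial involves at most $2k_i\gamma_i^{-33}+1\le1/\omega$ operations. It reports at most $\omega^{-1}M_{i+1}(i+1)\le\omega^{-14}$ coordinates. So the count for one step of $K_{i+1}$ is at most
$$\omega^{-18}(\omega^{-1}+\omega^{-14})+2k_i\gamma_i^{-33}+3\le\omega^{-33}.\qquad∎$$

The predictors have $2^{O(d)}$ monomials in total, each with at most $4^d$ subsets. A probe therefore takes time $\operatorname{poly}(B)2^{O(d)}$. Since $\ell_L\le d$, so does each function evaluation in steps 3 and 4 of Algorithm 1. This proves the time bound in Proposition 3.

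The next lemma says that a trial reports the coordinates on which the chain's decisions depend.

**Lemma 7 (Stability).** *Fix $R$, $x$ and $a\in R$. Let $\mathcal R_a$ be the event that a trial from $x$ reports $a$ or overflows. Let $z$ be the endpoint of its simulation of $A_i$, and let $z'$ be the endpoint from $x^{\oplus a}$ with the same coins. Then*
$$\Pr\bigl[z'\notin\{z,z^{\oplus a}\}\text{ and }\mathcal R_a\text{ fails}\bigr]\le\omega^2.$$

*Proof.* As long as their probes return the same answers, the two simulations make the same decisions. Their states and probe points then differ at most in the sign of coordinate $a$. It therefore suffices to consider the probes $(u,U)$ in the simulation from $x$ whose answer would change if $u$ were replaced by $u^{\oplus a}$.

Call such a probe *quiet* if $|\partial_a\partial_Jp_j(u)|<2\tau_{i+1}$ for all its items. If it is not quiet, then its repetition in step 2 of the trial returns some item $(j,J\cup\{a\},1)$ or overflows. In that case $\mathcal R_a$ occurs.

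For a quiet probe, flipping $a$ moves every magnitude by less than $4\tau_{i+1}$. Suppose the probe has level $e\le i$. Its answer is unchanged unless its threshold lies within $4\tau_{i+1}$ of one of the $M_e+1$ largest magnitudes. Quietness is determined before the threshold is drawn, so this has conditional probability at most
$$8\tau_{i+1}(M_i+1)/\tau_i\le16\,\omega^3\gamma_i^{-15}.$$
A union bound over at most $k_i\gamma_i^{-33}$ probes completes the proof. ∎

**Lemma 8 (Overflows are rare).** *Suppose $\Psi(Y_i)\le\gamma_i^{-5}$. For $R\sim\mu_{q_{i+1}}$ and uniform $x$, a trial from $x$ overflows with probability at most $\omega^4$.*

*Proof.* Condition on all repetition counts, which fixes the structure of the recursion. Consider one probe $(z,U)$ from step 2 or 3.

Every round preserves the uniform measure, even after conditioning on all hidden sets. Under that conditioning, $z$ is either uniform or the center of the subcube that a policy assigns to a uniform point. By Jensen's inequality and (5), in both cases
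$$\mathbb E|\partial_Jp_j(z)|^2\le4\sum_{S\supseteq J}\widehat\phi_j(S)^2.$$

We have $U\subseteq Y_i\cup R^*$, where $R^*$ is the union of the fresh parts of at most one hidden set per level. Thus $R^*\sim\mu_q$ for some $q\le2C/d$. For $|S|\le2d$, the expected number of sets $J\subseteq S\cap(Y_i\cup R^*)$ with $|J|\le i$ is at most $2^{|S\cap Y_i|}(1+4C)^i$. If $\widehat\phi_j(S)\ne0$, then $j\notin S$, so this count is independent of whether $j\in R^*$. Hence
$$\mathbb E\sum_{j,J}|\partial_Jp_j(z)|^2\le8C(1+4C)^i\,\Psi(Y_i)\le1/\omega,$$
where the sum ranges over the pairs $(j,J)$ of the probe.

The number of items of magnitude at least $\tau_{i+1}$ is at most $\omega^{-6}$ times this sum. By Markov's inequality, the probe overflows with probability at most $\omega^5$. There are at most $1/\omega$ probes. ∎

**Lemma 9 (Saturation).** *Fix $R$. Let $\pi_a(Q)$ be the probability that a trial from a uniform point of $Q$ reports $a$. If $Q$ is the final subcube of the level-$(i+1)$ policy on a uniform input, then*
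$$\mathbb E\sum_{a\text{ free}}\pi_a(Q)^2\le\omega^4.$$

*Proof.* Let $Q_t$ be the subcube after $t$ trials, and put $Z_t=\sum_{a\text{ free}}\pi_a(Q_t)$. Lemma 6 gives $Z_0\le\omega^{-14}$.

Given the history, the input is uniform on $Q_t$ and independent of the next trial. A free coordinate $a$ stays free with probability $1-\pi_a(Q_t)$. Given the outcome of the trial, the mean of $\pi_a(Q_{t+1})$ is $\pi_a(Q_t)$. Therefore
$$\mathbb EZ_t-\mathbb EZ_{t+1}=\mathbb E\sum_{a\text{ free}}\pi_a(Q_t)^2.$$
Average over the $\lceil\omega^{-18}\rceil$ values of $t$. ∎

## Appendix C. Proof of Stage-Wise Progress

### C.1 A Covariance Inequality

**Lemma 10.** *Let $Q$ be a subcube and let $h,g:Q\to\mathbb R^V$, with $\|h(x)\|_1\le\kappa$ for all $x$. Suppose a decision tree computes $h$ and queries each free coordinate $a$ with probability $w_a$ on a uniform point of $Q$. Then*
$$\operatorname{Cov}_Q(h,g):=\mathbb E_Q[h\cdot g]-\mathbb E_Qh\cdot\mathbb E_Qg\le\frac\kappa2\sum_{a\text{ free}}w_a\,\mathbb E_Q\|g(x)-g(x^{\oplus a})\|_\infty.$$

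*Proof.* Let $x,x'$ be independent uniform points of $Q$. Let $a_1,\dots,a_t$ be the free coordinates queried on $x$. Form $x^{(u)}$ from $x'$ by copying coordinates $a_{u+1},\dots,a_t$ from $x$.

Given the leaf of $x$, the point $x^{(0)}$ is uniform in that leaf, while $x^{(t)}=x'$. The covariance thus equals $\mathbb E[h(x)\cdot(g(x^{(0)})-g(x^{(t)}))]$, which is at most
$$\kappa\,\mathbb E\sum_u\|g(x^{(u-1)})-g(x^{(u)})\|_\infty.$$
Condition on the node at which $a_u$ is queried. Then $x^{(u-1)}$ is uniform on $Q$, and $x^{(u)}$ is obtained by independently resampling coordinate $a_u$. Summing over nodes proves the claim. ∎

### C.2 Constructing a Slowly Decaying Residual

Call level $i$ *successful* if, for $V=V_i$,
$$\langle r_V,K_ir_V\rangle\ge\gamma_i\|r_V\|^2,\qquad\|r_V\|^2\ge\gamma_i^3,\qquad\Psi(Y_i)\le\gamma_i^{-5}.\tag{8}$$
Before the choice at level $i$ is made, define
$$\alpha_i=\mathbb E\|\Pi A_{i-1}r_{V_{i-1}}\|^2,\qquad\sigma_i=\mathbb E\sum_{a\in R}\|\Pi A_{i-1}r_a\|^2.$$
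Here $\Pi$ is the projection of the level-$i$ policy, and the expectations are over $R\sim\mu_{q_i}$ and the policy's coins.

Call level $i$ *ready* if $\Psi(Y_{i-1})\le1/\gamma_i$ and one of the following holds:

- (a) $\alpha_i\ge\gamma_i\|r_{V_{i-1}}\|^2$ and $\|r_{V_{i-1}}\|^2\ge\gamma_i^3$;
- (b) $\sigma_i\ge8C_i\gamma_i$.

**Lemma 11 (Choosing the residual).** *A ready level $i$ is successful with probability at least $\gamma_i^4$.*

*Proof.* In case (a), keeping succeeds, because $A_{i-1}E_{V_{i-1}}=A_{i-1}$.

In case (b), consider switching, and write $\gamma=\gamma_i$ and $V=V_i$. The set $R=V\cup R^-$ has law $\mu_{q_i}$. Given $R$, each of its elements lies in $V$ with probability $\gamma/(q_id)\ge\gamma/C_i$. The policy depends on $V$ only through $R$. Thus
$$\mathbb E\sum_{j\in V}\|\Pi A_{i-1}r_j\|^2\ge\gamma\sigma_i/C_i\ge8\gamma^2.$$
Each $r_j$ has degree at most $2d$ and does not depend on $x_j$. By (1) and (5),
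$$\mathbb E\sum_{j\in V}\|r_j-E_Vr_j\|^2\le\frac\gamma d\sum_{j\ge1}2\gamma\|r_j\|^2\le2\gamma^2.$$
The inequality $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$ now gives $\mathbb E\langle r_V,K_ir_V\rangle\ge2\gamma^2$.

We also have $\mathbb E\|r_V\|^2\le\gamma$ and $\mathbb E\|r_V\|^4\le2\gamma$. The variable $Z=\langle r_V,K_ir_V\rangle-\gamma\|r_V\|^2$ therefore satisfies $\mathbb EZ\ge\gamma^2$ and $Z\le\|r_V\|^2$. By Cauchy–Schwarz,
$$\Pr[Z\ge\gamma^2/2]\ge\frac{(\gamma^2/2)^2}{2\gamma}=\frac{\gamma^3}8.$$
On this event the first two conditions in (8) hold.

Finally, $\mathbb E\Psi(Y_i)\le(1+\gamma)e^{2\gamma}\Psi(Y_{i-1})\le2/\gamma$. So the third condition fails with probability at most $2\gamma^4$. Including the fair coin, the success probability is at least $\frac12(\gamma^3/8-2\gamma^4)\ge\gamma^4$. ∎

**Lemma 12 (The first level).** *If $\|r_0\|^2>\varepsilon/8$, some choice of $t_1$ and $b$ makes level $1$ ready.*

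*Proof.* Put $\eta=e^{-\ell_1/100}$. We first show that, for some $t_1\le C_1^3$,
$$\mathbb E\|\Pi r_0\|^2\ge\eta^2\qquad\text{or}\qquad\mathbb E\sum_{a\in R}\|\Pi r_a\|^2\ge\eta^2.\tag{9}$$
Suppose the second alternative fails for every $t_1$.

*Shallow restrictions.* Let $D_0=6C_1$ and $n_R=|\operatorname{path}(x)\cap R|$. Call the restriction of $f$ to the values outside $R$ *good* if its tree has depth at most $D_0$. The probability that it is not good is at most the expected number of leaves deeper than $D_0$, which is
$$\mathbb E\bigl[2^{n_R}\mathbf 1\{n_R>D_0\}\bigr]\le2^{-D_0}\mathbb E4^{n_R}\le2^{-D_0}e^{3C_1}\le\gamma_1.$$

For a subcube $Q$ of a good restriction, let $I(Q)=\sum_{a\text{ free}}\mathbb E_Q\phi_a$. Then
$$4\operatorname{Var}_Qf\le I(Q)\le4D_0\operatorname{Var}_Qf.$$
The left inequality is Poincaré's. The right one holds because every sensitive edge has an endpoint with the minority label, and each point lies on at most $D_0$ such edges. Lemma 10 with $h=g=f$ then gives
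$$\max_{a\text{ free}}\mathbb E_Q\phi_a\ge I(Q)/(2D_0^2).$$

*Greedy reads.* Reading $a$ lowers the expectation of $I(Q)$ by $\mathbb E_Q\phi_a$. At the probe point, $p_a(z)=\mathbb E_Qp_a$. Unless the probe overflows, the decrease is therefore at least
$$\max_{a\text{ free}}\mathbb E_Q\phi_a-2\max_{a\text{ free}}|\mathbb E_Qr_a|-2\tau_1.$$
This remains true if nothing is read. By assumption, the second maximum has mean at most $\eta$. As in Lemma 8, an overflow has probability at most $4(C_1+1)\gamma_1^6$.

Let $I_t$ be the expectation of $I(Q)\mathbf 1\{\text{good}\}$ after $t$ steps. We obtain $I_0\le D_0$ and
$$I_{t+1}\le\Bigl(1-\frac1{2D_0^2}\Bigr)I_t+3\eta.$$
At $t_1=C_1^3$ this gives $I_{t_1}\le7D_0^2\eta$, and hence $\mathbb E\|f-\Pi f\|^2\le2D_0^2\eta$.

No monomial of $p_0$ is new, so $|\langle r_0,p_0\rangle|\le8s^3\theta\le\eta$. Therefore
$$\frac\varepsilon8<\|r_0\|^2=\langle r_0,f\rangle-\langle r_0,p_0\rangle\le\bigl(\mathbb E\|\Pi r_0\|^2\bigr)^{1/2}+D_0\sqrt{2\eta}+\eta.$$
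For large $c_0$, the first alternative of (9) follows.

*Inserting noise.* Let $\nu(r)$ be the square root of whichever quantity in (9) is at least $\eta^2$. It is a seminorm of the family $r=(r_j)$. Put $n=\ell_1/10$ and expand
$$\mathrm{Id}=\sum_{u=0}^n\binom nuN^u(\mathrm{Id}-N)^{n-u}.$$
On polynomials of degree at most $2d$, the operator $\mathrm{Id}-N$ has norm at most $1/16$. The terms with $u<n/2$ thus have total norm at most $2^{-n}$, and they contribute at most $2^{-n}\sqrt{C_1}$ to $\nu(r)$.

The other terms form a combination of the powers $N^b$, $n/2\le b\le n$, whose coefficients have total absolute value at most $3^n$. So some such $b$ satisfies
$$\nu(N^br)\ge3^{-n}\bigl(\eta-2^{-n}\sqrt{C_1}\bigr)\ge e^{-\ell_1/4}.$$
Since $e^{-\ell_1/2}\ge8C_1\gamma_1$, $\gamma_1^3\le\|r_0\|^2\le1$ and $\Psi(\varnothing)\le4$, level $1$ is ready. ∎

The next lemma is the central step. Lemma 10 is applied with an unsmoothed tree on one side and all $k_i$ steps of the chain on the other. This is what preserves the decay rate.

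**Lemma 13 (Passing to the next level).** *Suppose level $i<L$ is successful. Put $V=V_i$ and $\Gamma=\gamma_i^{k_i+3}$. Then either level $i+1$ is ready, or*
$$|\langle A_ip_V,r_V\rangle|\ge\Gamma/2.\tag{10}$$

*Proof.* Write $A=A_i$, and note that $\omega=\Gamma^2\gamma_i^2$. The notation $O^*(\cdot)$ hides a fixed polynomial in $C$.

By (8) and Jensen's inequality for the spectral measure of $K_i$, we have $\langle r_V,Ar_V\rangle\ge\Gamma$. Assume (10) fails. Then $\langle\phi_V,Ar_V\rangle\ge\Gamma/2$.

*Truncation.* Define
$$h(x)=\phi_V(x)\,\mathbf 1\{|\operatorname{path}(x)\cap V|\le C\}.$$
Then $\|h(x)\|_1\le C$. A tree of depth at most $(C+1)d$ computes $h$: follow the path of $x$, and then, if the indicator is one, the path of $x^{\oplus j}$ for each $j\in\operatorname{path}(x)\cap V$. Also,
$$\|\phi_V-h\|^2\le C2^{-C}\Psi(Y_i)\le\omega^2.$$
By (5), it follows that $\|r_V\|^2\le2C$ and $\|p_V\|^2\le8C$.

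Let $\bar p_j$ be $p_j$ clipped to $[-1/\omega,1/\omega]$. Then $\sum_{j\in V}\mathbb E|p_j-\bar p_j|\le8C\omega$. Set $g=A(\phi_V-\bar p_V)$. The entries of $h$ and $\Pi h$ lie in $[0,1]$, so
$$\langle h,g\rangle\ge\Gamma/2-O^*(\omega),\qquad\mathbb E\langle\Pi h,g\rangle\le\sqrt{C\alpha_{i+1}}+O^*(\omega).\tag{11}$$
The difference of the two left sides is $\mathbb E\operatorname{Cov}_Q(h,g)$, where $Q$ is the final subcube of the level-$(i+1)$ policy with $R\sim\mu_{q_{i+1}}$.

*The effect of one coordinate.* Fix $R$, $x$ and $a\in R$, and use the coupling of Lemma 7. The event that $\mathcal R_a$ occurs or $z'\notin\{z,z^{\oplus a}\}$ has probability at most $\Pr[\mathcal R_a]+\omega^2$. On that event, each $\phi_j-\bar p_j$ changes by at most $4/\omega$ between $z$ and $z'$.

Off that event, step 3 of the trial guarantees $|\partial_ap_j(z)|<2\tau_{i+1}$ for every $j\in V$. By (2), the change is then at most
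$$\phi_a(z)+\phi_a(z^{\oplus j})+4\tau_{i+1}.$$
The chain $A$ ends with $E_V$, so $z^{\oplus j}$ has the same law as $z$. The first two terms thus have total mean $2A\phi_a(x)=2Ar_a(x)+2Ap_a(x)$.

Step 3 also guarantees $|p_a(z)|<2\tau_{i+1}$ unless $\mathcal R_a$ occurs. Hence
$$p_a(z)\le2\tau_{i+1}+\omega^{-1}\mathbf 1_{\mathcal R_a}+\omega\,p_a(z)^2.$$
Combining these bounds gives
$$\|g(x)-g(x^{\oplus a})\|_\infty\le2Ar_a(x)+2\omega A(p_a^2)(x)+\frac6\omega\Pr[\mathcal R_a]+12\omega.\tag{12}$$

*Summing over coordinates.* Let $w_a$ be the query probabilities of the tree for $h$ on $Q$, and put $\Delta=\sum_{a\text{ free}}w_a$. The input is independent of $R$, the tree has depth at most $(C+1)d$, and $q_{i+1}d\le C$. Jensen's inequality therefore gives $\mathbb E\Delta^2=O^*(1)$.

Let $o(Q)$ be the probability that a trial from a uniform point of $Q$ overflows. Then $\mathbb E_Q\Pr[\mathcal R_a]\le\pi_a(Q)+o(Q)$. Use Cauchy–Schwarz, the bound $w_a^2\le w_a$, and Lemmas 8 and 9. With all sums over free coordinates,
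$$\mathbb E\sum_aw_a\mathbb E_QAr_a\le O^*(\sqrt{\sigma_{i+1}}),\qquad\mathbb E\sum_aw_a\bigl(\pi_a(Q)+o(Q)\bigr)\le O^*(\omega^2).$$
Since $A$ preserves the uniform measure,
$$\mathbb E\sum_aw_a\mathbb E_QA(p_a^2)\le q_{i+1}\sum_{j\ge1}\|p_j\|^2\le4C.$$

Lemma 10 and (12) now give $\mathbb E\operatorname{Cov}_Q(h,g)\le O^*(\sqrt{\sigma_{i+1}}+\omega)$. Together with (11),
$$\Gamma\le O^*\bigl(\sqrt{\alpha_{i+1}}+\sqrt{\sigma_{i+1}}+\omega\bigr).$$
Because $\omega\le\Gamma\gamma_i^2$, the last term can be absorbed into the left side. Hence
$$\max\{\alpha_{i+1},\sigma_{i+1}\}\ge\Gamma^2/O^*(1)\ge8C\omega.$$
Since $\omega^3\le\|r_V\|^2\le2C$ and $\Psi(Y_i)\le1/\omega$, level $i+1$ is ready. ∎

### C.3 Extracting a Fourier Coefficient

Let $G=K_0^{T_0}K_1^{T_1}\cdots K_L^{T_L}$. The operator of the long run is its adjoint $G^*$.

**Lemma 14 (The planted density).** *For every function $g$,*
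$$Gg(y)=\mathbb E_{x,\xi}[F(x,y,\xi)\,g(x)].$$
*Moreover, $\mathbb EF^2\le e^d$.*

*Proof.* When $y$ is uniform, each $y_j$ is used at most once, in place of a fresh bit. The planted run therefore has the same law as the ordinary long run.

Fix $x$ and $\xi$. As a function of $y$, the run is a decision tree that inspects exactly the unblocked coordinates. On each leaf, the set $W$ and the endpoint are constant. The leaf has $2^{|W|}$ points, and it contains the endpoint because every unblocked coordinate ends with its planted value. So $F$ equals $2^{|W|}$ at that one point of the leaf and vanishes at the others. For every function $\psi$, it follows that
$$\mathbb E_y[F\,\psi(y)]=\mathbb E_y[\psi(\text{endpoint})],\qquad\mathbb E_yF^2=\mathbb E_y2^{|W|}.$$
Averaging the first identity over $\xi$ shows that $\mathbb E_\xi F$ is the kernel of $G^*$. This proves the first claim.

A blocked coordinate is read in a main round of some phase $i\ge1$ and is not hidden in any main round of phase $i-1$. Let $n_i$ count the coordinates with this property.

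- Phase $1$ reads at most $T_1C_1^3$ coordinates. Each avoids the hidden sets of phase $0$ with probability at most $e^{-bT_0/(32d)}\le C_1^{-3}$.
- For $i\ge2$, phase $i$ reads at most $T_i\gamma_i^{-33}$ coordinates. Each avoids the hidden sets of phase $i-1$ with probability at most
$$e^{-q_{i-1}T_{i-1}/2}\le e^{-\ell_i^3/(2^i\ell_{i-1})}\le\gamma_i^{33}.$$

Given the history through phase $i$, these avoidance events are independent across coordinates. The conditional mean of $2^{n_i}$ is therefore at most $e^{T_i}$. That history also determines $n_{i+1},\dots,n_L$. Successive conditioning gives
$$\mathbb E2^{|W|}\le\exp\Bigl(\sum_{i\ge1}T_i\Bigr)\le e^d.\qquad∎$$

Let $r_j^\sharp$ be the part of $r_j$ with coefficients of magnitude at least $\theta$. All its monomials are new. By (1) and (5),
$$\sum_j\|r_j-r_j^\sharp\|^2\le4s^3\theta\le2^{-2d/5}.\tag{13}$$

**Lemma 15 (Survival of a new parity).** *If level $L$ is successful, some new set $S$ satisfies $\|G\chi_S\|\ge\ell_1^{-O(d)}$.*

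*Proof.* Let $K$ be positive semidefinite. The moments $\langle u,K^tu\rangle$ are log-convex in $t$. So if $\langle u,K^mu\rangle\ge e^{-m\lambda}\|u\|^2$ and $2T\ge m\ge1$, then $u'=K^Tu$ satisfies
$$\|u'\|\ge e^{-T\lambda}\|u\|,\qquad\langle u',Ku'\rangle\ge e^{-\lambda}\|u'\|^2.\tag{14}$$

Put $u=r^\sharp_{V_L}$ and $\lambda_L=\ell_L+1$. Since $\gamma_L\ge e^{-d/1000}$, equations (8) and (13) give
$$\|u\|\ge e^{-d},\qquad\langle u,K_Lu\rangle\ge e^{-\lambda_L}\|u\|^2.$$
Define $u_L=K_Lu$. For $i<L$, define $u_i=K_i^{T_i}u_{i+1}$ and $\lambda_i=\lambda_{i+1}/(2k_i)$.

We claim that $\langle u_i,K_iu_i\rangle\ge e^{-\lambda_i}\|u_i\|^2$ for all $i$. For $i=L$ this is (14). For the inductive step, $u_{i+1}$ lies in the range of $E_{V_{i+1}}$, and $\overline\Pi_{i+1}$ is a contraction. So (7) gives
$$\langle u_{i+1},K_i^{2k_i}u_{i+1}\rangle\ge\langle u_{i+1},K_{i+1}u_{i+1}\rangle\ge e^{-2k_i\lambda_i}\|u_{i+1}\|^2.$$
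We have $T_i\ge k_i$, using $d>\ell_{i+1}^3$ when $1\le i<L$. Thus (14) proves the claim. It also gives
$$\|Gu\|=\|u_0\|\ge\exp\Bigl(-\sum_{i=0}^LT_i\lambda_i\Bigr)\|u\|.$$

For $i\ge1$, the recursion defining $\ell_i$ yields
$$\frac{\lambda_i}{\ell_i}\le\Bigl(1+\frac1{\ell_L}\Bigr)\prod_{a\ge1}\Bigl(1+\frac4{k_a}\Bigr)\le2.$$
Hence $\sum_{i\ge1}T_i\lambda_i=O(d)$. Also $\lambda_0\le\ell_1$, so $T_0\lambda_0=O(d\log\ell_1)$. Therefore $\|Gu\|\ge\ell_1^{-O(d)}$. The coefficients of $u$ have total absolute value at most $4s^3$, and the triangle inequality supplies the required $S$. ∎

### C.4 Proof of Proposition 3

The running time was bounded after Lemma 6. Suppose $\|r_0\|^2>\varepsilon/8$. By Lemmas 11–13, with probability at least
$$\frac1{\ell_1(C_1^3+1)}\prod_{i=1}^L\gamma_i^4\ge16e^{-d},$$
either (10) holds for some $i<L$, or level $L$ is successful.

Suppose (10) holds. Since $\Gamma\ge\gamma_L$ and $\|p_V\|\le2\sqrt{d+1}$, equation (13) gives $|\langle A_ip_V,r_V^\sharp\rangle|\ge\Gamma/4$. By (1) and (5), some index $j$ and some new set $S$ satisfy
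$$|\langle A_ip_j,\chi_S\rangle|\ge\Gamma/(16s^3)\ge1/\Lambda.$$
The corresponding randomized function in step 3 has mean $A_ip_j$ and second moment $\|p_j\|^2\le4$. So Lemma 1 applies.

Suppose instead that level $L$ is successful, and take $S$ from Lemma 15. Since $|G\chi_S|\le1$, Lemma 14 gives
$$\mathbb E_{y,\xi}\bigl|\langle F(\cdot,y,\xi),\chi_S\rangle\bigr|\ge\mathbb E|G\chi_S|\ge\|G\chi_S\|^2\ge1/\Lambda$$
for large $c_1$. Also $\mathbb EF^2\le\Lambda$, so Lemma 1 applies in step 4.

In either case the output contains a new set with conditional probability at least $1/(16\Lambda^3)$. The overall probability is at least $e^{-d}\Lambda^{-3}$. ∎
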